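# Sharp Information Contraction and Minimax Risks under Every Functional Local Differential Privacy Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional local differential privacy (FLDP) describes the protection of each individual by a trade-off function $f$ between the two errors of a hypothesis test. Lee, Ahn and Park (2023) proved a contraction inequality for this model and derived minimax lower bounds for univariate mean estimation and density estimation. Their bounds require an integrability condition on $f$, and they were matched only when the rate is that of pure local privacy. In this study, we determine, up to universal constants, how much Fisher information an $f$-FLDP mechanism can retain. The result holds for every $f$, every dimension, and every score formed by a random length and a nondegenerate sub-Gaussian direction. From it we obtain the minimax risks of $d$-dimensional mean estimation under a moment bound and of Sobolev density estimation, with constants that do not depend on $f$, the dimension or the sample size. The lower bounds allow full interaction, and a non-interactive mechanism attains them. In the intermediate regime with tail index $\kappa\in(0,1)$, the density rate is $n^{-2\beta/(2\beta+1+\kappa)}$, which exceeds the earlier lower bound by a power of $n$. Mean estimation has a phase transition with a fractional logarithmic factor. Under $\mu$-Gaussian privacy, the asymptotic effective sample size is of order $n(e^{\mu^2}-1)$.

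## 1 Introduction

Sensitive data are often gathered by parties whom the contributors have little reason to trust. Local differential privacy (LDP) addresses this by imposing differential privacy (Dwork et al., 2006) on each record before it leaves its owner. The protection has a statistical price. Under pure $\epsilon$-LDP, for example, the squared-error rate for a $\beta$-smooth density deteriorates from $n^{-2\beta/(2\beta+1)}$ to $n^{-2\beta/(2\beta+2)}$ (Duchi et al., 2018).

A single budget $\epsilon$ is a coarse description of a mechanism. Dong et al. (2022) replaced it by a trade-off function $f$, or equivalently by the privacy profile $\delta_f(\gamma)=\sup_{\alpha\in[0,1]}\{1-\gamma\alpha-f(\alpha)\}$. Lee et al. (2023) began the minimax analysis of the local version, $f$-FLDP. Their contraction theorem states that if two input distributions are at total variation distance $t$, then the symmetrized Kullback–Leibler divergence of the outputs satisfies

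$$
D^{sy}_{kl}\le c_{f,\kappa}\frac{t^{1+\kappa}}{(1-t)^\kappa},\qquad c_{f,\kappa}=2\kappa^\kappa(1-\kappa)^{1-\kappa}(1+\kappa)\int_0^\infty \gamma^{\kappa-1}\delta_f(\gamma)\,d\gamma, \tag{1}
$$

for $0\le\kappa\le1$. This suggests a continuum of rates between private and non-private estimation. They left open whether the intermediate rates can be attained, how to treat arbitrary $f$, how the risk depends on the Gaussian privacy parameter, and what happens for high-dimensional means. This work answers these four questions.

### 1.1 Related Works

Minimax theory under $\epsilon$-LDP was developed by Duchi et al. (2018), Rohde and Steinberger (2020) and Butucea et al. (2020), among others. Duchi and Rogers (2019) and Acharya et al. (2023) gave lower bounds for interactive protocols and large budgets.

For relaxed notions of privacy, Duchi and Ruan (2018) proved two-point contraction inequalities under $\chi^2$ and other power-divergence constraints. Asoodeh et al. (2021) and Nuradha et al. (2026) studied contraction under $(\epsilon,\delta)$-LDP. Shvets (2026) studied channel design for discrete distributions under a Rényi budget.

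Besides Lee et al. (2023), the closest work is Barnes et al. (2020). They showed that, under $\epsilon$-LDP, a sub-Gaussian score retains Fisher information of order at most $\min\{\epsilon^2,\epsilon\}$. They combined this with the van Trees inequality, also for fully interactive protocols. We follow that strategy. Up to a constant, their sub-Gaussian bound is the case of our Theorem 1 with pure privacy and constant length.

Our mechanism uses three known ideas:

- The first is the decomposition of a symmetric trade-off function into randomized responses with a random budget. See Kairouz et al. (2015), Fernandes et al. (2025) and, for the general case, arXiv:2612.46870.
- The second is the asymmetric unary encoding of Wang et al. (2017).
- The third is the cap mechanism of Bhowmick et al. (2018), in the Gaussian form of Asi et al. (2022).

### 1.2 Our Contributions

We replace the constants $c_{f,\kappa}$ by one explicit function $C_f(p,d)$ of a probability $p$ and a dimension $d$. Our main result is a two-sided contraction theorem for Fisher information in terms of this function (Theorem 1). It needs no integrability condition and treats all directions and scales of a perturbation together. A single construction attains it (Theorem 2).

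We then characterize the minimax risks of mean estimation (Theorem 3) and density estimation (Theorem 4), with no logarithmic gaps. To our knowledge, these are the first matching bounds for these problems under a general trade-off function. Section 4 evaluates them for polynomial and Gaussian profiles and compares them with the earlier bounds.

## 2 Backgrounds

All spaces are standard Borel, and $\|\cdot\|$ is the Euclidean or $L^2$ norm. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subscripts list the parameters on which $c$ may depend. A random vector $\xi$ is *sub-Gaussian* if $\mathbb E e^{\langle t,\xi\rangle}\le e^{\|t\|^2/2}$ for all $t$. Such a vector is centered. By Hoeffding's lemma, any vector with independent centered coordinates in $[-1,1]$ is sub-Gaussian.

### 2.1 Functional Local Differential Privacy

Let $T(P,Q)(\alpha)$ be the smallest type II error of a level-$\alpha$ test of $P$ against $Q$.

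**Definition 2.1** ($f$-FLDP). A mechanism with output distributions $(Q_x)_{x\in\mathcal X}$ is $f$-FLDP if $T(Q_x,Q_{x'})\ge f$ for all $x,x'$. It is $\mu$-GLDP if this holds with $f=G_\mu=T(N(0,1),N(\mu,1))$.

**Proposition 1** (Dong et al., 2022). *Replacing $f$ by the symmetric trade-off function $\max\{f,f^{-1}\}$ does not change Definition 2.1. For symmetric $f$, the definition is equivalent to*

$$
Q_x(A)-\gamma Q_{x'}(A)\le\delta_f(\gamma)\quad\text{for all }x,x',A\text{ and }\gamma\ge1. \tag{2}
$$

We therefore take $f$ symmetric. We exclude only $f(\alpha)=1-\alpha$, which permits no information at all. Thus $\delta_f$ is convex and nonincreasing, and $\delta_f(1)>0$. If $f=T(P,Q)$, then $\delta_f(\gamma)=\int(dQ-\gamma\,dP)_+$. Inequality (2) remains true when $Q_x$ and $Q_{x'}$ are replaced by mixtures of output distributions.

### 2.2 Private Minimax Risk

Each of $n$ users holds an independent observation $X_i\sim P$. In a *protocol*, users write finitely many messages on a public board, which may initially contain public randomness. The board determines who writes next. A message is a function of the board, the writer's observation and the writer's private randomness. The protocol is $f$-FLDP if the distribution of the final board $Z$ satisfies (2) for all data sets differing in one entry. Let $M_f$ be the class of these protocols.

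**Definition 2.2** (Private minimax risk).

$$
\mathcal R_n(\mathcal P,f)=\inf_{M\in M_f}\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E\|\hat\theta(Z)-\theta(P)\|^2 .
$$

The class $M_f$ contains the sequential mechanisms of Lee et al. (2023). Our upper bounds use no interaction, so all the risk bounds hold for their class as well.

## 3 Minimax Risk Analysis Under FLDP

For $p>0$ and $d\ge1$, define

$$
C_f(p,d)=\int_0^d\delta_f\!\left(1+\frac{e^s-1}{p}\right)ds,\qquad w_f(p,d)=\frac{p}{C_f(p,d)} .
$$

The integrand, multiplied by $p$, is the profile that arises from subsampling at rate $p$ (Balle et al., 2018). We write $C(p)$ and $w(p)$ when $f$ and $d$ are clear. A change of variables gives

$$
\frac1{w(p)}=\int_0^{(e^d-1)/p}\frac{\delta_f(1+v)}{1+pv}\,dv. \tag{3}
$$

Hence, for finite $d$, both $C$ and $w$ are positive, continuous and nondecreasing in $p$. The proofs of the results below are collected in the supplementary material.

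### 3.1 Contraction of Fisher Information

For a random vector $S$ that is a function of $X$, put

$$
I_f(S)=\sup\ \mathbb E\big\|\mathbb E[S\mid Z]\big\|^2,
$$

where the supremum is over $f$-FLDP mechanisms $X\mapsto Z$. When $S$ is the score of a regular model, this is the largest trace of the Fisher information of a privatized observation.

**Theorem 1** (Sharp contraction). *Let $S=R\xi$, where $R\ge0$ and $\xi\in\mathbb R^d$ are functions of $X$, $\mathbb ER^2<\infty$, and $\xi$ is sub-Gaussian conditionally on $R$. Let $\varrho$ be the nonincreasing function on $(0,1]$ such that $\varrho(U)$ has the law of $R$ for uniform $U$. Define*

$$
\Gamma=\int_0^1\!\!\int_0^1\frac{\varrho(u)\varrho(v)}{w_f(u\vee v,d)}\,du\,dv .
$$

*Then $I_f(S)\lesssim\Gamma$ for every $f$. If also $\mathbb E[\|\xi\|\mid R]\ge c\sqrt d$ on $\{R>0\}$ for some $c>0$, then $I_f(S)\gtrsim c^2\,\Gamma$.*

If $R$ is the indicator of an event of probability $p$, then $\Gamma\asymp p\,C_f(p,d)$. Under pure $\epsilon$-LDP,

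$$
C_f(p,d)\asymp\tanh(\epsilon/2)\min\{d,\log(1+p(e^\epsilon-1))\},
$$

which is of order $\min\{\epsilon^2,\epsilon,d\}$ at $p=1$. Without privacy, $C_f(p,d)=d$.

The upper bound follows from a discrete version, which we also use in the applications.

**Lemma 1.** *Let $A_1,\dots,A_m$ be disjoint events with probabilities $p_j>0$, and let $a_j>0$. Suppose that $S=a_j\xi$ on $A_j$ and $S=0$ elsewhere, where $\xi\in\mathbb R^d$ is sub-Gaussian conditionally on each $A_j$. Then*

$$
I_f(S)\lesssim\sum_{j,l}\frac{a_jp_j\,a_lp_l}{w(p_j\vee p_l)} .
$$

For the converse we use the random-budget representation credited in Section 1.1.

**Lemma 2.** *There is a probability measure $\nu$ on $[0,\infty]$ such that*

$$
\delta_f(\gamma)=\int\frac{(e^\epsilon-\gamma)_+}{e^\epsilon+1}\,\nu(d\epsilon)\qquad(\gamma\ge1),
$$

*where the integrand equals $1$ at $\epsilon=\infty$.*

Our mechanism has parameters $q_1,\dots,q_m\in(0,1]$. Its input is either blank or a pair $(j,v)$, with $j\le m$ and $v$ in the unit ball of $\mathbb R^d$.

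1. Draw $\epsilon\sim\nu$. If $\epsilon=0$, release zeros. If $\epsilon=\infty$, set $\tilde G_l=v\,1\{l=j\}$ (zero for a blank input) and go to step 5.
2. Set $u=e^\epsilon-1$ and $\lambda=u/(2u+2)$. For each $l$, set $\sigma_l=(2+q_lu)/(2+u)$ and $N_l=\min\{e^d,2+q_lu\}$. For $G\sim N(0,1)$, define $t_l$ by $\mathbb P(G>t_l)=1/N_l$, and put $\gamma_l=\mathbb E[G\mid G>t_l]$.
3. Independently for each $l$, let $G_l$ be an $N(0,I_d)$ vector with probability $\sigma_l$, and zero otherwise.
4. If the input is $(j,v)$, draw a unit vector $v'$ with mean $v$. With probability $\lambda$, replace $G_j$ by a fresh $N(0,I_d)$ vector conditioned on $\langle G_j,v'\rangle>t_j$. For every input, set $\tilde G_l=G_l/(\lambda\gamma_l)$.
5. Release $W_l=h_l(\epsilon)\tilde G_l/\int h_l\,d\nu$ for all $l$. Here $h_l(\epsilon)=\lambda\min\{d,\log(1+q_lu)\}$ and $h_l(\infty)=d/2$.

**Theorem 2** (Optimal mechanism). *This mechanism is $f$-FLDP. On input $(j,v)$ it satisfies $\mathbb EW_l=v\,1\{l=j\}$ and, for all real $b_1,\dots,b_m$,*

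$$
\mathbb E\Big\|\sum_l b_lW_l\Big\|^2\lesssim d\left(\frac{b_j^2}{C(q_j)}+\sum_l b_l^2\,w(q_l)\right).
$$

*On a blank input, all means are zero and the first term is absent.*

The same function also gives the correct order of the two-point contraction in (1).

**Proposition 2.** *For $0<t\le1$, the supremum of $D^{sy}_{kl}$ over $f$-FLDP mechanisms and input pairs at total variation distance $t$ lies between $tC_f(t,\infty)$ and $8tC_f(t,\infty)$. Moreover, $tC_f(t,\infty)\le\frac12c_{f,\kappa}t^{1+\kappa}$ for every $\kappa\in[0,1]$.*

### 3.2 Mean Estimation

For $k>1$, let $\mathcal P_{k,d}$ be the set of distributions on $\mathbb R^d$ with $\mathbb E\|X\|^k\le1$, and let $\theta(P)=\mathbb EX$. The case $d=1$ is the class studied by Lee et al. (2023). Put

$$
V(p)=\min\Big\{p^2,\ \frac dn\,w_f(p,d)\Big\},\qquad V(0)=0 .
$$

**Theorem 3** (Mean estimation). *For every $f$, $n$ and $d$,*

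$$
\mathcal R_n(\mathcal P_{k,d},f)\asymp_k\Phi:=\sup\Big\{\sum_{j\ge0}4^jV(p_j)\ :\ p_j\ge0,\ \sum_{j\ge0}2^{jk}p_j\le1\Big\}.
$$

Here $p_j$ is the mass placed at radius $2^j$. The sum cannot in general be replaced by its largest term, as the critical case of Corollary 1 shows.

The optimal estimator assigns each observation to a dyadic shell $j$, applies Theorem 2 to $(j,2^{-j}X)$, and averages $\sum_l2^lW_l$ over users. The truncation level and the parameters $q_j$ are specified in Section A.7.

### 3.3 Nonparametric Density Estimation

Let $\phi_1=1,\phi_2,\dots$ be the trigonometric basis of $L^2[0,1]$. For $\beta>0$ and $r>1$, let $\mathcal F_\beta[r]$ be the set of probability densities $h=\sum_j\vartheta_j\phi_j$ with $\sum_jj^{2\beta}\vartheta_j^2\le r^2$. The parameter is $h$ itself. Since $\vartheta_1=1$, the effective radius is $r_0=\sqrt{r^2-1}$.

**Theorem 4** (Density estimation). *For every $f$, $n$ and $r>1$,*

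$$
\min\{1,\Psi\}\lesssim_\beta\mathcal R_n(\mathcal F_\beta[r],f)\lesssim_\beta\Psi,\qquad\Psi:=\max_{m\in\mathbb N}\ \min\Big\{\frac{r_0^2}{m^{2\beta}},\ \frac{m}{n\,C_f(1/m,1)}\Big\}.
$$

*In particular, since $\Psi\le r_0^2$, we have $\mathcal R_n(\mathcal F_\beta[r],f)\asymp_{\beta,r}\Psi$.*

The optimal estimator is a piecewise polynomial on $m$ bins, with coefficients estimated through Theorem 2.

## 4 Comparison of Minimax Rates

We first consider polynomial profiles. Every exponent $\kappa>0$ occurs: take randomized response with a public budget $\epsilon$ that is exponentially distributed with rate $\kappa$.

**Corollary 1.** *Suppose that $\delta_f(\gamma)\asymp_f\gamma^{-\kappa}$ on $[1,\infty)$, where $\kappa>0$. Let $N=n/d\ge2$ and $\kappa_0=1-2/k$. Up to constants independent of $n$ and $d$, the minimax risks are as follows.*

| Range of $\kappa$ | Mean estimation | Density estimation |
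|---|---|---|
| $\kappa<\kappa_0$ | $N^{-1}$ | $n^{-\frac{2\beta}{2\beta+1+\kappa}}$ |
| $\kappa=\kappa_0$ | $N^{-1}(\log N)^{1-2/k}$ | $n^{-\frac{2\beta}{2\beta+1+\kappa}}$ |
| $\kappa_0<\kappa<1$ | $N^{-\frac{2(k-1)}{k(1+\kappa)}}$ | $n^{-\frac{2\beta}{2\beta+1+\kappa}}$ |
| $\kappa=1$ | $(N\log N)^{-\frac{k-1}{k}}$ | $(n\log n)^{-\frac{\beta}{\beta+1}}$ |
| $\kappa>1$ | $N^{-\frac{k-1}{k}}$ | $n^{-\frac{\beta}{\beta+1}}$ |

For $\kappa<1$, the results of Lee et al. (2023) apply with any positive index below $\kappa$. Their exponent for densities then approaches $2\beta/((\beta+1)(1+\kappa))$. Since $(\beta+1)(1+\kappa)<2\beta+1+\kappa$, that rate is never attainable. Their limiting exponent for the mean is correct when $\kappa\ge\kappa_0$. For $\kappa<\kappa_0$ the rate is parametric, although privacy still costs a factor $d$.

**Corollary 2.** *Under $\mu$-GLDP,*

$$
\mathcal R_n(\mathcal P_{k,d},G_\mu)\asymp_k\min\Big\{1,\Big(\frac{d}{n(e^{\mu^2}-1)}\Big)^{1-1/k}\Big\}.
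$$

*This holds for all $n,d$ if $\mu\le1$, and for $n/d\ge n_0(\mu,k)$ otherwise. For $n\ge n_1(\mu,\beta,r)$,*

$$
\mathcal R_n(\mathcal F_\beta[r],G_\mu)\asymp_\beta r_0^{\frac2{\beta+1}}\big(n(e^{\mu^2}-1)\big)^{-\frac\beta{\beta+1}} .
$$

The factor $e^{\mu^2}-1$ is a $\chi^2$ divergence, and the lower bounds for univariate data can also be derived from Duchi and Ruan (2018). Corollary 2 shows that this factor is attained for every $\mu$. The upper bounds of Lee et al. (2023) have $\mu^2/(4+\mu^2)$ or $\mu^2$ in its place.

Their Corollaries 2 and 4 state lower bounds with $e^{\mu^2/2}$ and leading constants independent of $\mu$. Our upper bounds show that these statements need correction for large $\mu$. Direct evaluation gives $c_{G_\mu,1}=2e^{\mu^2}$, so their general bounds are consistent with ours.

## 5 Conclusion

The function $C_f(p,d)$ measures how much an $f$-FLDP mechanism can reveal about a $d$-dimensional signal carried by a fraction $p$ of the population. It determines the minimax risks of mean and density estimation for every trade-off function. In both problems, drawing a pure privacy budget at random is optimal up to constants, and interaction does not improve the rate.

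Some limitations remain. We do not identify exact leading constants, and our estimators use the moment or smoothness parameters. Theorem 1 also assumes a sub-Gaussian direction. We make no claim that random pure budgets are optimal for arbitrary scores.

## A Supplementary Material

### A.1 An Auxiliary Convex Function

For $q>0$ and $y\ge0$, let $\psi_q(y)=\min\{d,\log(1+qy)\}$ and

$$
g_q(y)=\int_0^y\psi_q(x)\,dx=\int_0^d\Big(y-\frac{e^s-1}{q}\Big)_+ds .
$$

The function $g_q$ is convex and increasing. Since $\psi_q$ is concave, nondecreasing and zero at the origin,

$$
\tfrac12y\psi_q(y)\le g_q(y)\le y\psi_q(y). \tag{4}
$$

Restricting the second integral to $[0,t]$ gives Young's inequality:

$$
ty\le g_q(y)+(e^t-1-t)/q\qquad(0\le t\le d). \tag{5}
$$

By the power series, $e^{\tau t}-1-\tau t\le\tau^2(e^t-1-t)$ for $\tau\in[0,1]$ and $t\ge0$. Taking $t=\tau$ and $y=\tau/q$ in (5) therefore gives

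$$
\tau^2/q\le4g_q(\tau/q)\qquad(0\le\tau\le1). \tag{6}
$$

### A.2 Proof of Lemma 1

The vector $\mathbb E[S\mid Z]$ is an $L^2$ limit of conditional expectations given finite-valued functions of $Z$. Post-processing preserves (2), so we may assume that $Z$ is finite-valued.

Let $Q(z)=\mathbb EQ_X(z)$, discard the outputs with $Q(z)=0$, and put $D_x(z)=Q_x(z)/Q(z)-1$. In this proof, $\mathbb E$ integrates over $X$ with $z$ fixed, and $\mathbb E_z$ integrates over $z\sim Q$.

For $v\ge0$ we have, pointwise in $z$,

$$
Q\,(|D_x|-v)_+\le(Q_x-(1+v)Q)_++(Q-(1+v)Q_x)_+ .
$$

Sum over $z$, apply (2), set $v=(e^s-1)/q$, and integrate over $s\in[0,d]$. This gives

$$
\mathbb E_z\,g_q(|D_x|)\le2C(q)\qquad\text{for every }x. \tag{7}
$$

Since $\mathbb ES=0$, the posterior mean of $S$ at $z$ is $\bar S(z)=\mathbb E[S D_X(z)]$. Choose a unit vector $e_z$ with $\langle\bar S(z),e_z\rangle=\|\bar S(z)\|$. Put $Y=\langle\xi,e_z\rangle$ and

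$$
\alpha_j(z)=\mathbb E\big[|D_X|\mid A_j\big],\qquad B_j(z)=\mathbb E\big[|D_X|\,Y^2\mid A_j\big].
$$

Note that $\sum_jp_j\alpha_j\le\mathbb E|D_X|\le2$.

**Step 1.** We claim that, for any $q>0$ and any fixed convex combination $\bar\alpha$ of the $\alpha_l$,

$$
\mathbb E_z\big[B_j\min\{1,q\bar\alpha\}\big]\le96\,C(q). \tag{8}
$$

Let $\tau=\min\{1,q\bar\alpha\}$. By (6), Jensen's inequality and (7),

$$
\mathbb E_z\tau^2/q\le4\,\mathbb E_zg_q(\bar\alpha)\le8C(q).
$$

Integrating the sub-Gaussian bound over a Gaussian argument gives $\mathbb E[e^{Y^2/4}\mid A_j]\le\sqrt2$ and $\mathbb E[e^{\|\xi\|^2/4}\mid A_j]\le2^{d/2}$. Hence $K=(\|\xi\|^2/4-d)_+$ satisfies $\mathbb E[K\mid A_j]\le2^{d/2}e^{-d}\le1$.

We have $Y^2/4\le\min\{Y^2/4,d\}+K$. Apply (5) with $t=\tau\min\{Y^2/4,d\}$ and with $t=\tau$ to obtain

$$
\tau|D_X|Y^2/4\le(1+K)\,g_q(|D_X|)+(e^{Y^2/4}+K)\,\tau^2/q .
$$

Here $K$ does not depend on $z$, and $\tau$ does not depend on $X$. Integrating over $X$ given $A_j$ and over $z$ bounds the right side by $4C(q)+8(\sqrt2+1)C(q)\le24C(q)$. This proves (8).

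**Step 2.** Fix $z$. Let $\omega=\sum_la_lp_l\alpha_l$ and $\omega_j=\min\{a_j,\omega\}$. If $\omega=0$, then $\bar S(z)=0$. Otherwise, two applications of the Cauchy–Schwarz inequality give

$$
\|\bar S(z)\|^2\le\Big(\sum_ja_jp_j\sqrt{\alpha_jB_j}\Big)^2\le\Big(\sum_j\frac{a_jp_j\alpha_j}{\omega_j}\Big)\sum_ja_jp_jB_j\omega_j\le3\sum_ja_jp_jB_j\omega_j. \tag{9}
$$

The last step uses $1/\omega_j\le1/a_j+1/\omega$.

**Step 3.** Order the events so that $p_1\ge\dots\ge p_m$. Let $q_j=\sum_{l\ge j}a_lp_l/a_j$, so that $q_j\ge p_j$. Let $\bar\alpha_j$ be the average of $(\alpha_l)_{l\ge j}$ with weights proportional to $a_lp_l$. Since $p_l\alpha_l\le2$,

$$
\omega_j\le2\sum_{l<j}a_l\min\{1,p_l\alpha_l\}+a_j\min\{1,q_j\bar\alpha_j\}.
$$

By (8) and the monotonicity of $w$,

$$
\mathbb E_z[B_j\omega_j]\lesssim\sum_{l<j}\frac{a_lp_l}{w(p_l)}+\frac{a_jq_j}{w(q_j)}\le\sum_l\frac{a_lp_l}{w(p_j\vee p_l)} .
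$$

Substituting into (9) proves the lemma. ∎

### A.3 Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* Write $\delta=\delta_f$, and let $\delta''$ be its second derivative as a measure. Since $\delta$ is convex, nonincreasing and nonnegative,

$$
\delta(\gamma)=\delta(\infty)+\int_{(1,\infty)}(t-\gamma)_+\,\delta''(dt)\qquad(\gamma\ge1).
$$

Let $\nu$ put mass $\delta(\infty)$ at $\infty$ and mass $(t+1)\delta''(dt)$ at $\epsilon=\log t$. The total mass is $\delta(1)-2\delta'(1+)$.

Symmetry of $f$ gives $\delta(\gamma)=1-\gamma+\gamma\delta(1/\gamma)$. Differentiating from the right at $1$ yields $\delta(1)-\delta'(1+)-\delta'(1-)=1$. As $\delta'(1-)\le\delta'(1+)$, the total mass is at most one. Put the remaining mass at $\epsilon=0$. ∎

By Lemma 2 and Fubini's theorem,

$$
C(q)=\int\frac{g_q(u)}{u+2}\,\nu(d\epsilon),\qquad u=e^\epsilon-1, \tag{10}
$$

where the integrand is $d$ at $\epsilon=\infty$. Together with (4), this gives the formula for pure privacy in Section 3.1.

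*Proof of Theorem 2.* **Privacy.** Fix $\epsilon\in(0,\infty)$. Given $j$ and $v'$, the density of $(G_l)_l$ relative to its law under a blank input is

$$
1-\lambda+\lambda\frac{N_j}{\sigma_j}1\{\langle G_j,v'\rangle>t_j\}.
$$

We have $N_j/\sigma_j\le2+u$ and $\lambda(2+u)=(1-\lambda)u$. So the density lies in $[1-\lambda,(1-\lambda)e^\epsilon]$, and this interval also contains $1$. The mechanism is therefore $\epsilon$-LDP conditionally on $\epsilon$.

For two of its conditional output laws $Q,Q'$, the function $\gamma\mapsto\int(dQ-\gamma\,dQ')_+$ is convex. It vanishes for $\gamma\ge e^\epsilon$ and is at most $(e^\epsilon-1)/(e^\epsilon+1)$ at $\gamma=1$. Hence it is at most $(e^\epsilon-\gamma)_+/(e^\epsilon+1)$ for $\gamma\ge1$. This bound is trivial for $\epsilon\in\{0,\infty\}$. Integrating over $\nu$ proves (2).

**Means.** Given $\epsilon>0$, we have $\mathbb E\tilde G_l=v\,1\{l=j\}$. The weights in step 5 have mean one and vanish at $\epsilon=0$, so $W_l$ has the same mean. Given $\epsilon$, the vectors $\tilde G_l$ are independent and at most one is not centered. Thus $\mathbb E\langle W_l,W_{l'}\rangle=0$ for $l\ne l'$.

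**Second moments.** Fix $\epsilon\in(0,\infty)$. Since $N_l\ge2$, we have $t_l\ge0$ and $\gamma_l\ge\max\{t_l,\sqrt{2/\pi}\}$. The identity $\gamma_l=N_le^{-t_l^2/2}/\sqrt{2\pi}$ and the bound $\log x\le x/e$ give

$$
\log N_l=\log(\gamma_l\sqrt{2\pi})+t_l^2/2\le(\pi/e+1/2)\gamma_l^2\le2\gamma_l^2 .
$$

Mills' inequality gives $t_l\gamma_l\le1+t_l^2$, and $t_l^2\le2\log N_l\le2d$. So the conditioned Gaussian vector has second moment $d+t_l\gamma_l\le4d$. With $y=q_lu$, it follows that

$$
h_l(\epsilon)\,\mathbb E\big[\|\tilde G_l\|^2\mid\epsilon\big]\le2d\,\frac{\psi_{q_l}(u)}{\log N_l}\Big(\frac{\sigma_l}\lambda+4\cdot1\{l=j\}\Big)\le16d\,\big(q_l+1\{l=j\}\big).
$$

The last step uses $\psi_{q_l}(u)/\log N_l\le\min\{1,y/\log2\}$ and $\sigma_l/\lambda\le2q_l(2+y)/y$. The final bound also holds at $\epsilon=\infty$.

By (4), (10) and $u/(u+2)\le2\lambda$, we have $\int h_l\,d\nu\ge C(q_l)/2$. Therefore

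$$
\mathbb E\|W_l\|^2\le32d\,\frac{q_l+1\{l=j\}}{C(q_l)} .
$$

For a blank input the indicators are absent. Orthogonality completes the proof. ∎

### A.4 Proof of Theorem 1

By randomizing within the atoms of $R$, construct a uniform variable $U$ that satisfies $R=\varrho(U)$ almost surely and is conditionally independent of $X$ given $R$. The assumptions on $\xi$ then hold conditionally on $U$. A mechanism acting on $X$ also acts on $(X,U)$. Conversely, the user can generate $U$ from $X$, and (2) is preserved under mixing.

**Upper bound.** Take $A_j=\{2^{-j}<U\le2^{1-j}\}$, $p_j=2^{-j}$ and $a_j=\varrho(2^{-j})$ for $1\le j\le m$, omitting indices with $a_j=0$. Conditionally on $A_j$, the vector $S/a_j$ is sub-Gaussian. Also $a_jp_j\le2\int_{p_j/2}^{p_j}\varrho$.

Since $w$ is nondecreasing, the double sum in Lemma 1 is at most $4\Gamma$. Thus $I_f(S\,1\{U>2^{-m}\})\lesssim\Gamma$. As $m\to\infty$, these vectors converge to $S$ in $L^2$, which gives the claim.

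**Lower bound.** For $i\in\mathbb Z$, let $E_i=\{u\in(0,1]:2^{i-1}<w(u)\le2^i\}$ and $y_i=\int_{E_i}\varrho$. Then

$$
\Gamma\le2\sum_{i,l}(2^{-i/2}y_i)(2^{-l/2}y_l)\,2^{-|i-l|/2}\le12\sum_i2^{-i}y_i^2 .
$$

Fix a nonempty finite set of indices with $y_i>0$, and let $\Lambda$ be the sum of $2^{-i}y_i^2$ over this set. Put $q_i=\sup E_i$. Then $\mathbb P(U\in E_i)\le q_i$ and $w(q_i)\le2^i$.

Apply Theorem 2 with input $(i,\xi/\|\xi\|)$ when $U$ lies in a selected $E_i$, interpreting $0/0$ as $0$. Use a blank input otherwise. The vector $\bar W=\sum_i2^{-i}y_iW_i$ satisfies

$$
\mathbb E\langle S,\bar W\rangle\ge c\sqrt d\,\Lambda,\qquad\mathbb E\|\bar W\|^2\lesssim d\sum_i4^{-i}y_i^2\,w(q_i)\le d\Lambda .
$$

Since $\bar W$ is a function of the output, $I_f(S)\ge(\mathbb E\langle S,\bar W\rangle)^2/\mathbb E\|\bar W\|^2\gtrsim c^2\Lambda$. Taking the supremum over finite index sets finishes the proof. ∎

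### A.5 Proof of Proposition 2

Write the inputs as $(1-t)P_0+tP'$ and $(1-t)P_0+tP''$. Let $c,a,b$ be the output densities of $P_0,P',P''$ with respect to a common measure. On $\{a>b\}$, put $y=\min\{b,c\}$. By (4) with $d=\infty$, the integrand of $D^{sy}_{kl}$ on this set satisfies

$$
t(a-b)\log\Big(1+\frac{t(a-b)}{(1-t)c+tb}\Big)\le t(a-y)\log\Big(1+\frac{t(a-y)}y\Big)\le2t\int_0^\infty\Big(a-y-\frac{e^s-1}t\,y\Big)_+ds .
$$

Bound the last expression by the sum of its values for $y=b$ and $y=c$. By (2), its integral is then at most $4tC_f(t,\infty)$. The set $\{a<b\}$ is symmetric.

For the lower bound, take a two-input mechanism whose output densities satisfy $T(b,a)=f$, and take $c=b$. By the upper bound in (4), the set $\{a>b\}$ contributes at least $tC_f(t,\infty)$. The integrand is nonnegative elsewhere.

The last assertion follows from (3), the bound $\delta_f(1+v)\le\delta_f(v)$, and the weighted AM–GM inequality $(1+tv)^{-1}\le\kappa^\kappa(1-\kappa)^{1-\kappa}(tv)^{\kappa-1}$. ∎

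### A.6 The van Trees Bound for Protocols

The following is a version of the inequality of Gill and Levit (1995), used for interactive protocols by Barnes et al. (2020). We give the proof for our setting.

**Lemma 3.** *Let $\Theta=[-\frac12,\frac12]^m$. Let $(p_\theta)_{\theta\in\Theta}$ be densities with respect to a probability measure. Suppose that they are polynomials in $\theta$ of bounded degree, have bounded coefficients, and are bounded away from zero. If the scores $S_\theta=\nabla_\theta\log p_\theta(X)$ satisfy $I_f(S_\theta)\le I$ under $p_\theta$ for all $\theta$, then every protocol in $M_f$ and every estimator satisfy*

$$
\sup_{\theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2\ge\frac{m^2}{nI+4\pi^2m} .
$$

*Proof.* By projection, we may assume that $\hat\theta\in\Theta$. Draw $\theta$ from the density $\Pi(\theta)=\prod_l2\cos^2(\pi\theta_l)$, for which $\mathbb E\|\nabla\log\Pi\|^2=4\pi^2m$. Let $S_i$ be the score of user $i$, and put $H=\nabla\log\Pi+\sum_iS_i$. Integration by parts gives $\mathbb E\langle\hat\theta-\theta,H\rangle=m$. Hence

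$$
m^2\le\mathbb E\|\hat\theta-\theta\|^2\cdot\mathbb E\|\mathbb E[H\mid\theta,Z]\|^2 .
$$

Given $\theta$, the users' pairs of data and private randomness are initially independent. Given the preceding board, each message is a function of one pair. By induction, the pairs remain independent given $(\theta,Z)$. Thus, for $i\ne j$,

$$
\mathbb E\big\langle\mathbb E[S_i\mid\theta,Z],\mathbb E[S_j\mid\theta,Z]\big\rangle=\mathbb E\langle S_i,S_j\rangle=0 .
$$

The cross terms with $\nabla\log\Pi$ vanish because $\mathbb E[S_i\mid\theta]=0$. Averaging (2) over the other users' data shows that $X_i\mapsto Z$ is $f$-FLDP for each $\theta$. Therefore $\mathbb E\|\mathbb E[H\mid\theta,Z]\|^2\le4\pi^2m+nI$. ∎

### A.7 Proof of Theorem 3

Constants in this proof may depend on $k$. Let $p_*$ be the largest $p\in(0,1]$ with $npC(p)\le d$. Then $V(p)=p^2$ for $p\le p_*$, and $V(p)=dw(p)/n$ for $p_*<p\le1$. Let $J\ge0$ be the largest integer with $2^{-Jk}\ge p_*$. Summing geometric series gives

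$$
\sum_{j\ge0}4^j\min\{p_*,2^{-jk}\}^2\asymp2^{-2J(k-1)}\asymp4^Jp_*^2\le\Phi. \tag{11}
$$

The last inequality uses the sequence whose only nonzero term is $p_J=p_*$. Also $\Phi\le\sum_j4^j2^{-2jk}<\infty$.

**Lower bound.** Take finitely many $p_j>0$ with $\sum_j2^{jk}p_j\le1$, and numbers $a_j\in(0,1]$. For $\theta\in[-\frac12,\frac12]^d$, define $P_\theta$ as follows. With probability $p_j$, let $X=2^j\eta/\sqrt d$, where $\eta\in\{\pm1\}^d$ has independent coordinates with means $a_j\theta_i$. With the remaining probability, let $X=0$. Then $P_\theta\in\mathcal P_{k,d}$, and its mean is $\Delta\theta/\sqrt d$, where $\Delta=\sum_j2^ja_jp_j$.

On $\{\|X\|=2^j\}$, the score has coordinates $a_j\eta_i/(1+a_j\theta_i\eta_i)$. They are conditionally independent, centered and bounded by $2a_j$. The score vanishes on $\{X=0\}$. Lemmas 1 and 3 therefore give

$$
\sum_{j,l}\frac{a_jp_j\,a_lp_l}{w(p_j\vee p_l)}\lesssim\frac dn\quad\Longrightarrow\quad\mathcal R_n\gtrsim\Delta^2. \tag{12}
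$$

Now fix a sequence $(p_j)$ that is feasible for $\Phi$. Applying (12) to the single index $J$, with mass $p_*$ and amplitude one, gives $\mathcal R_n\gtrsim4^Jp_*^2$. By (11), this dominates the sum of all terms with $p_j\le p_*$.

The remaining indices satisfy $j\le J$. If there are any, write $w_j=w(p_j)$ and group them according to $\lceil\log_2w_j\rceil$. Keep only the largest index in each group. This reduces $\sum_j4^jw_j$ by a factor of at most $8/3$. Let $\Lambda$ be the sum over the retained indices, and put

$$
\tau^2=\frac d{n\Lambda},\qquad a_j=\frac{\tau2^jw_j}{p_j} .
$$

Then $a_j^2\le dw_j/(np_j^2)\le1$, because $p_j>p_*$. The retained $w_j$ lie in distinct dyadic intervals, so the double sum in (12) equals

$$
\tau^2\sum_{j,l}(2^j\sqrt{w_j})(2^l\sqrt{w_l})\sqrt{\frac{w_j\wedge w_l}{w_j\vee w_l}}\lesssim\tau^2\Lambda=\frac dn .
$$

Hence $\mathcal R_n\gtrsim\Delta^2=d\Lambda/n\gtrsim\sum_{j:p_j>p_*}4^jV(p_j)$. Combining the two cases and taking the supremum gives $\mathcal R_n\gtrsim\Phi$.

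**Upper bound.** If $p_*=1$, then $\Phi\ge1$ and the estimator $0$ suffices. Otherwise $np_*C(p_*)=d$, so $V(q)=dq/(nC(q))$ for all $q\in[p_*,1]$.

For $0\le j\le J$, let $q_j$ be the smallest $q\in[p_*,2^{-jk}]$ such that

$$
\frac{4^jd}{nC(q)}\le2\Phi\,2^{jk}. \tag{13}
$$

It exists, because $4^jV(2^{-jk})\le\Phi$ shows that $q=2^{-jk}$ qualifies.

We claim that $\sum_j4^jV(q_j)\le3\Phi$. Indices with $q_j=p_*$ contribute at most $\frac43 4^Jp_*^2\le\frac43\Phi$. For the other indices, equality holds in (13) by continuity. Thus $4^jV(q_j)=2\Phi\,b_j$, where $b_j=2^{jk}q_j\le1$. If these $b_j$ summed to more than $1/2$, some subfamily would have its sum in $(1/2,1]$. That subfamily would be feasible and have value greater than $\Phi$, which is impossible. So these indices contribute at most $\Phi$, and the claim follows.

Let $A_0=\{\|X\|\le1\}$ and $A_j=\{2^{j-1}<\|X\|\le2^j\}$. Each user applies Theorem 2 with input $(j,2^{-j}X)$ on $A_j$ for $j\le J$, and with a blank input otherwise. Let $\hat\theta$ be the average of $\sum_j2^jW_j$ over users.

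The bias has norm at most $\mathbb E[\|X\|1\{\|X\|>2^J\}]\le2^{-J(k-1)}$, so its square is $\lesssim\Phi$ by (11). By Theorem 2 and (13), the variance is at most a constant times

$$
\sum_{j\le J}\mathbb P(A_j)\frac{4^jd}{nC(q_j)}+\sum_{j\le J}4^jV(q_j)\le2\Phi\sum_j2^{jk}\mathbb P(A_j)+3\Phi\le(5+2^{k+1})\Phi .
$$

This completes the proof. ∎

### A.8 Proof of Theorem 4

Constants in this proof may depend on $\beta$. Put $\ell=\lceil\beta\rceil$, $A(m)=r_0^2m^{-2\beta}$ and $B(m)=m/(nC_f(1/m,1))$. Then $A$ is decreasing and $B$ is increasing. For $j\ge2$, the angular frequency of $\phi_j$ lies between $j$ and $\pi j$.

**Lower bound.** Fix a nonzero smooth function $b$, compactly supported in $(0,1)$, with $\int b=0$ and $|b|\le1$. For $0<a\le1$ and $\theta\in[-\frac12,\frac12]^m$, let

$$
h_\theta(x)=1+a\sum_{j=1}^m\theta_j\,b(mx-j+1).
$$

This is a density bounded below by $1/2$. By Hölder's inequality, its Fourier coefficients satisfy

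$$
\sum_{j\ge2}j^{2\beta}\vartheta_j^2\le\|h_\theta^{(\ell)}\|^{2\beta/\ell}\,\|h_\theta-1\|^{2-2\beta/\ell}\lesssim a^2m^{2\beta}.
$$

Choose $a^2=c\min\{1,A(m),B(m)\}$, with $c=c(\beta)\le1$ small enough that every $h_\theta$ belongs to $\mathcal F_\beta[r]$.

The $j$th coordinate of the score is supported on the $j$th bin, which has probability $1/m$. It is conditionally centered and bounded by $2a$. Applying Lemma 1 with $d=1$ to each coordinate and summing gives

$$
I_f(S_\theta)\lesssim a^2C_f(1/m,1)\le m/n .
$$

By Lemma 3, the risk for $\theta$ is $\gtrsim m$. We have $\|h_\theta-h_{\theta'}\|^2=a^2\|b\|^2\|\theta-\theta'\|^2/m$. Projecting any density estimator onto the affine span of the family therefore shows that $\mathcal R_n\gtrsim a^2$. Maximizing over $m$ gives the lower bound.

**Upper bound.** Let $\Pi_m$ be the orthogonal projection onto functions that are polynomials of degree less than $\ell$ on each of $m$ equal bins. For $h\in\mathcal F_\beta[r]$, let $h_m=\sum_{j\le m}\vartheta_j\phi_j$. Then $\|h-h_m\|\le r_0m^{-\beta}$. Taylor's formula on each bin gives

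$$
\|h_m-\Pi_mh_m\|\le m^{-\ell}\|h_m^{(\ell)}\|\le\pi^\ell r_0m^{-\beta}.
$$

Hence $\|h-\Pi_mh\|^2\lesssim A(m)$.

Let $L(x)\in\mathbb R^\ell$ collect the first $\ell$ orthonormal Legendre polynomials on $[0,1]$, so that $\|L(x)\|\le\ell$. A user in bin $j$ applies Theorem 2, in dimension $\ell$ and with all $q_l=1/m$, to the input $(j,L(mX-j+1)/\ell)$. The average of $\ell\sqrt m\,W_l$ over users is unbiased for the orthonormal coefficients of $\Pi_mh$ on bin $l$. The total variance is at most

$$
\frac{\ell^2m}n\sum_l\mathbb E\|W_l\|^2\lesssim\frac m{nC_f(1/m,\ell)}\le B(m).
$$

So $\mathcal R_n\lesssim A(m)+B(m)$ for every $m$.

If $A(1)\le B(1)$, then $\Psi=r_0^2$ and the estimator $\hat h=1$ suffices. Otherwise, take the largest $m$ with $A(m)>B(m)$. Then $B(m)\le\Psi$ and $A(m)\le4^\beta A(m+1)\le4^\beta\Psi$. ∎

### A.9 Proofs of the Corollaries

By monotonicity, $\Psi$ lies between $A(m)$ and $B(m)$ for every $m$. Its order is therefore found by choosing $m$ with $A(m)\asymp B(m)$.

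*Proof of Corollary 1.* Constants may depend on $f,k,\beta,r$. Split the integral (3) at $v=1/p$. The first part is of order $\int_0^{1/p}(1+v)^{-\kappa}dv$, and the second is $O(p^{\kappa-1})$. So, uniformly in $d$ and $p\le1$,

$$
w(p)\asymp\begin{cases}p^{1-\kappa},&\kappa<1,\\ 1/\log(e/p),&\kappa=1,\\ 1,&\kappa>1.\end{cases}
$$

Balancing $A(m)$ with $B(m)=m^2w(1/m)/n$ gives the density rates.

For the mean, $p_*$ has order $N^{-1/(1+\kappa)}$, $(N\log N)^{-1/2}$ and $N^{-1/2}$ in the three cases, and $J+1\asymp\log N$. By (11), $\Phi\gtrsim p_*^{2-2/k}$, and the terms with $p_j\le p_*$ contribute $O(p_*^{2-2/k})$. The other terms have $j\le J$.

If $\kappa\ge1$, their sum is at most $N^{-1}\sum_{j\le J}4^jw(2^{-jk})\lesssim p_*^{2-2/k}$, as required.

If $\kappa<1$, put $b_j=2^{jk}p_j$, so that $\sum_jb_j\le1$. Their sum is then at most a constant times

$$
N^{-1}\sum_{j\le J}2^{jk(\kappa-\kappa_0)}b_j^{1-\kappa}.
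$$

- For $\kappa>\kappa_0$, this is $O(N^{-1}p_*^{\kappa_0-\kappa})=O(p_*^{2-2/k})$.
- For $\kappa<\kappa_0$, it is $O(N^{-1})$, and $\Phi\ge V(1)\gtrsim N^{-1}$.
- For $\kappa=\kappa_0$, Hölder's inequality bounds it by $N^{-1}(J+1)^\kappa$. This order is attained by $b_j=1/(J+1)$ for $j\le J/2$. Indeed, then $p_j\gtrsim p_*$, so $V(p_j)\asymp p_j^{1-\kappa}/N$.

In the last two cases $p_*^{2-2/k}\lesssim N^{-1}$, which completes the proof. ∎

*Proof of Corollary 2.* Let $L=e^{\mu G-\mu^2/2}$ with $G\sim N(0,1)$. Put $Y=(L-1)_+$, $x=e^{\mu^2}$ and $\chi^2=x-1$. Then $\delta_{G_\mu}(1+v)=\mathbb E(Y-v)_+$ for $v\ge0$.

Symmetry gives $\mathbb E(1-L)_+^2=\mathbb E[Y^2/L]\le\mathbb EY^2$, so $\chi^2/2\le\mathbb EY^2\le\chi^2$. Also

$$
\mathbb EY^3\le\mathbb E[L(L-1)^2]=x^3-2x+1\le2x^2\chi^2 .
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\frac{\mathbb EY^2}2\ge\frac1{w(p)}\ge\frac12\int_0^{1/p}\mathbb E(Y-v)_+\,dv\ge\frac14\mathbb E\frac{Y^2}{1+pY}\ge\frac{(\mathbb EY^2)^2}{4(\mathbb EY^2+p\,\mathbb EY^3)} .
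$$

Thus

$$
1/\chi^2\lesssim w(p)\lesssim(1+px^2)/\chi^2. \tag{14}
$$

For densities, take $m=\lceil(r_0^2n\chi^2)^{1/(2\beta+2)}\rceil$. For large $n$ we have $m\ge x^2$, so $B(m)\asymp m^2/(n\chi^2)\asymp_\beta A(m)$. Also $\Psi\le1$ for large $n$. Theorem 4 gives the claim.

For the mean, put $N'=n\chi^2/d$. By (14),

$$
\min\{p^2,1/N'\}\lesssim V(p)\lesssim\min\{p^2,1/N'\}+\min\{p^2,px^2/N'\}.
$$

Both the sum and the maximum over $j$ of $4^j\min\{2^{-2jk},1/N'\}$ are $\asymp_k\min\{1,N'^{-(1-1/k)}\}$. This gives the lower bound on $\Phi$ and controls the first term of the upper bound.

If $\mu\le1$, the second term is at most a constant times the first. Otherwise, fix $s$ with $1-1/k<s<\min\{1,2-2/k\}$. The second term contributes at most

$$
(x^2/N')^s\sum_j4^j2^{-jk(2-s)}\lesssim_k(x^2/N')^s .
$$

This is at most $N'^{-(1-1/k)}$ once $n/d\ge n_0(\mu,k)$. Theorem 3 gives the claim. ∎
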